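# Two-Stage Stochastic Single-Sink Network Design with One Capacitated Cable Type: An $O(\sqrt{\log n})$-Approximation and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

We consider two-stage stochastic single-sink network design with *capacitated cables*. Whole cables are laid on the edges of an undirected $n$-vertex graph before the demand is known. One of an explicit list of scenarios then occurs, and more cables are bought, at a scenario-dependent multiple of the original prices, until the demand can be sent to the root as a splittable flow. Gupta, Ravi, and Sinha left the approximability of this problem open. We give a deterministic $O(\sqrt{\log n})$-approximation algorithm, whose ratio is constant on planar graphs. We also show that the exponent $1/2$ is the right one. A ratio of $(\log n)^{1/2-\varepsilon}$ would put NP in randomized quasi-polynomial time, and a ratio of $o(\sqrt{\log n}/(\log\log n)^2)$ would refute the randomized exponential time hypothesis. The lower bounds hold with unit demands, unit capacities, and a single inflation factor.

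*Key words:* stochastic optimization; network design; integer capacities; LP rounding; Lipschitz extension; hardness of approximation

*MSC subject classification:* Primary: 90C15; secondary: 90C27, 68W25, 68Q17

## 1. Introduction.

A planner who lays a pipeline or a fiber link decides both where it goes and how much it can carry. The capacity is paid for in advance and in whole units, whether or not the traffic ever arrives. If too little was installed, the shortfall has to be made up later at a higher price. Two-stage stochastic optimization with recourse is the standard model for this trade-off.

Gupta, Ravi, and Sinha [13] gave constant-factor approximation algorithms for two problems in this model. One is the stochastic Steiner tree problem, where capacity plays no role. The other is a single-sink problem, with a monotonicity requirement on the flow, where an edge has a fixed building cost and a routing cost for each unit that uses it. In deterministic network design, this cost function is a convenient substitute for cables of bounded capacity, because the two agree within a constant factor. They asked [13, §4.1] whether the agreement survives in the stochastic setting, and whether their results lead to approximation algorithms for capacitated cables.

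We answer these questions by determining the approximability of the capacitated problem, under standard complexity assumptions, up to a factor of $O((\log\log n)^2)$. The problem has no constant-factor approximation, and the best achievable ratio is about $\sqrt{\log n}$.

**1.1. Approximation algorithms.** Each ingredient of the problem is well understood in isolation. With known demands, single-sink design with one cable type has constant-factor approximations (Salman et al. [24], Hassin et al. [14]). With unbounded capacities it becomes stochastic Steiner tree, which also has them (Gupta et al. [12, 13]). If fractions of a cable may be bought, it is a linear program.

For the combined problem, the best previous guarantee that we know of is $O(\log n)$. It follows from the tree-embedding method of Awerbuch and Azar [4] and the embeddings of Fakcharoenphol et al. [8], because on a tree every edge can be optimized separately. To do better, one has to give up routing all scenarios on a common tree. Goyal et al. [10] showed that fixing the routes in advance can lose a factor of $\Omega(\log n)$ when capacity is reserved for uncertain demands.

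## 2. Overview.

**2.1. Problem definitions.** We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, lengths $c(e)\ge0$, and a root $r$. A first-stage cable on $e$ has capacity $u_0$ and costs $\sigma_0c(e)$. There are $m$ scenarios. Scenario $k$ has probability $p_k$ and demands $d_k(v)\ge0$ with support $S_k$. A recourse cable on $e$ in this scenario has capacity $u_k$ and costs $\sigma_kc(e)$. All data are rational, and the $p_k,\sigma_k,u_k$ are positive. The *terminals* are the vertices of $\{r\}\cup\bigcup_kS_k$, and $h\ge2$ is their number.

With one cable type, $u_k=u_0$. Our algorithm needs only $u_k\le u_0$, which we assume throughout. Scale so that $u_0=\sigma_0=1$, and put $w_k=p_k\sigma_k$. For a vector $x$ on the edges, let $c(x)=\sum_ec(e)x_e$, and let $\delta(S)$ be the set of edges leaving $S$. The *stochastic cable problem* is

$$\min\ c(z^0)+\sum_{k=1}^mw_k\,c(z^k)\tag{1}$$

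$$z^0(\delta(S))+u_kz^k(\delta(S))\ \ge\ d_k(S)\qquad\forall S\subseteq V\setminus\{r\},\ \forall k,\tag{2}$$

over nonnegative integer vectors $z^0,\dots,z^m$. We call its value OPT. Constraint (2) says that the demands of each scenario can be sent to $r$ simultaneously. Flow may split, but with unit demands and integer capacities every terminal can use a single path.

**Example 2.1.** Let $G$ be one edge $tr$ of length 1, with unit capacities. With probability $1/M$, vertex $t$ has demand $M$ and the inflation factor is $M$. Otherwise there is no demand. Then $\mathrm{OPT}=M$. The usual substitute for the first-stage cable has building cost 1 and routing cost 1 per unit, and using it costs 2 in expectation. So the two formulations can differ by an unbounded factor: routing costs are paid on average traffic, while capacity is paid on peak traffic.

**2.2. Overview of results and algorithms.** In §3 we give a deterministic $O(\sqrt{\log h})$-approximation algorithm for the case $u_k\le u_0$ (Theorem 3.1). It selects a set of *hubs* using the Steiner tree algorithm of [13], solves a linear program in which first-stage capacity may join only hubs, and rounds the solution. The analysis has two main parts. An extension theorem for dual solutions shows that restricting to hubs loses $O(\sqrt{\log h})$. A rounding theorem shows that any fractional network on the hubs can be made integral, without decreasing any cut, for a constant times its cost plus that of a spanning tree. The same algorithm has a constant ratio on minor-free graphs and doubling metrics (Corollary 3.1).

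In §4 we prove the conditional lower bounds (Theorem 4.1). For a parameter $L$, a randomized reduction turns a 3SAT formula of size $N$ into an instance with $\log n=O(L^2\log^3L\log N)$ and gap $\Omega(L)$. A satisfying assignment lets each terminal reuse one long first-stage cable in $L^2$ scenarios. If there is no such assignment, then in any solution the initial parts of half of the flow paths fit into a forest, and such reuse is impossible on a forest.

**2.3. Related work.** Approximation algorithms for stochastic network design have mostly concerned connectivity; see [12, 13] and Gupta and Kumar [11]. Integer capacities for a list of single-commodity scenarios, without recourse, have been studied by exact methods (Cacchiani et al. [6]).

Moving capacity onto a subset of the vertices is the subject of vertex sparsification (Moitra [20]). Its duality with Lipschitz extension is due to Makarychev and Makarychev [19]. Lipschitz maps defined on $h$ points extend with loss $O(\sqrt{\log h})$ into Hilbert space (Johnson and Lindenstrauss [16]), and with loss $O(\log h/\log\log h)$ into any normed space (Lee and Naor [18]). A recent preprint [22] solves Ball's extension problem for the target $\ell_1$. By [19], this gives cut sparsifiers of quality $\tilde O(\sqrt{\log h})$, and we make no claim of priority for the target $\ell_1$. Recourse leads to a different target, because an $\ell_1$ bound and a weighted $\ell_\infty$ bound must be preserved together. We prove the required statement directly. The random choice of scale in that proof follows Calinescu et al. [7].

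Our rounding uses the sparsifiers of Batson et al. [5]. Its charging argument was suggested by the analyst's traveling salesman theorem (Schul [25]). The hardness proof combines Raz's theorem [23] with random sparsification and high girth, in the tradition of Andrews [2]. Changing only a few coordinates of a repeated game at a time is borrowed from Khot's smooth games [17]. The underlying gadget is a relative of the hypercube example of Naor and Rabani [21].

## 3. The approximation algorithm.

In this section $G$ is complete and $c$ is a metric with positive distances. This loses nothing: edges of length zero can be contracted, and a cable between two vertices can be laid along a shortest path. Define

$$\omega_k=w_k/u_k,\qquad D(t)=\sum_k\omega_kd_k(t).$$

Thus $\omega_k$ is the weight in the objective of one unit of recourse capacity in scenario $k$, per unit of length.

**3.1. Hub solutions.** We use the following result of Gupta et al. [13, §3.2.3 and Corollary 3.1]. Given terminal sets $X_i$ with weights $b_i>0$, one can find in polynomial time a tree $T_0\ni r$ and edge sets $E_i$ such that $T_0\cup E_i$ connects $X_i$ to $r$. The cost $c(T_0)+\sum_ib_ic(E_i)$ is at most 40 times the optimum over all first-stage edge sets. (Any weights can be written as probabilities times inflation factors.)

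Apply this result to the sets $S_k$ with weights $w_k$, together with the singletons $\{t\}$ with weights $D(t)$, for the terminals $t\ne r$. Let $E_k$ be the recourse set for $S_k$. For each terminal choose a nearest vertex of $T_0$, and let $R$ be the set of chosen vertices. These are the *hubs*. We have $r\in R$ and $|R|\le h$. The length $\mathrm{MST}(R)$ of a minimum spanning tree on $R$ is at most $2c(T_0)$.

**Lemma 3.1.** $\ c(T_0)+\sum_kw_kc(E_k)+\sum_tD(t)\,c(t,R)\le80\,\mathrm{OPT}$.

*Proof.* The left side is at most the cost of the computed Steiner solution. It therefore suffices to exhibit a Steiner solution of cost at most $2\,\mathrm{OPT}$.

Take an optimal $(z^0,\dots,z^m)$. Buy the support of $z^0$ in the first stage, and the support of $z^k$ for $S_k$. This costs at most OPT. The singleton $\{t\}$ pays $\gamma(t)$, the distance from $t$ to $r$ when the support of $z^0$ has length zero. Outside that support, the flow of scenario $k$ is at most $u_kz^k$. Hence $\sum_td_k(t)\gamma(t)\le u_kc(z^k)$. Multiplying by $\omega_k$ and summing gives $\sum_tD(t)\gamma(t)\le\mathrm{OPT}$. □

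For $X\subseteq V$, let $\mathrm{LP}(X)$ denote the following program, and also its value:

$$\min\ c(x^0)+\sum_k\omega_kc(x^k)\tag{3}$$

$$x^0(\delta(S))+x^k(\delta(S))\ge d_k(S)\qquad\forall S\subseteq V\setminus\{r\},\ \forall k,\tag{4}$$

$$x\ge0,\qquad x^0_e=0\ \text{ unless both ends of $e$ lie in }X.\tag{5}$$

Clearly $\mathrm{LP}(V)\le\mathrm{OPT}$. With one flow per scenario in place of (4), the program has polynomial size. The dual of that formulation asks for potentials $\pi_k:V\to\mathbb R$ with $\pi_k(r)=0$:

$$\max\ \sum_k\sum_td_k(t)\pi_k(t)\tag{6}$$

$$|\pi_k(v)-\pi_k(v')|\le\omega_kc(v,v')\qquad\forall v,v'\in V,\ \forall k,\tag{7}$$

$$\sum_k|\pi_k(v)-\pi_k(v')|\le c(v,v')\qquad\forall v,v'\in X.\tag{8}$$

**3.2. Extending dual solutions.** To compare $\mathrm{LP}(R)$ with $\mathrm{LP}(V)$, we turn a dual solution of the first into a dual solution of the second. This construction is used only in the analysis. Put

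$$\alpha=\sqrt{1+\ln|R|},\qquad\|y\|=\max\Big\{\sum_k|y_k|,\ \max_k\frac{|y_k|}{\omega_k}\Big\}\quad(y\in\mathbb R^m).$$

Fix $\pi=(\pi_1,\dots,\pi_m)$ satisfying (7) and (8) with $X=R$. For each vertex $v$, let $t_v$ be a nearest hub and let $\rho(v)=c(v,t_v)$. We first fix a scale $s>0$ and treat the vertices of $V_s=\{v:\rho(v)\le s\}$.

**3.2.1. Distributions on hubs.** For a probability distribution $\mu$ on $R$, let $\bar\mu(k,\theta)=\mu\{t:\pi_k(t)>\theta\}$. We abbreviate $\sum_k\int_{\mathbb R}\cdots\,d\theta$ by $\int\cdots$, and set $Q(\mu)=\int\bar\mu(1-\bar\mu)$. If $t,t'$ are independent samples from $\mu$, then (8) gives, for every vertex $v$,

$$Q(\mu)=\tfrac12\sum_k\mathbf E|\pi_k(t)-\pi_k(t')|\le\tfrac12\mathbf E\,c(t,t')\le\mathbf E\,c(v,t).\tag{9}$$

Let $\eta=s/\alpha$, and let Ent denote entropy with natural logarithms. Define $\mu_v$ to be the maximizer of

$$\Psi_v(\mu)=Q(\mu)+\eta\,\mathrm{Ent}(\mu)-2\,\mathbf E_{t\sim\mu}c(v,t).$$

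This function is strictly concave, and the entropy term forces its maximizer to have full support.

**Lemma 3.2.** *Let $v,v'\in V_s$ and $\epsilon=c(v,v')$. Then:*

(i) $Q(\mu_v)\le\mathbf E_{t\sim\mu_v}c(v,t)\le3\alpha s$;

(ii) $|\bar\mu_v-\bar\mu_{v'}|\le\alpha\epsilon/s$ *at every* $(k,\theta)$;

(iii) $\int(\bar\mu_v-\bar\mu_{v'})^2\le\min\{\alpha\epsilon^2/(2s),\,2\epsilon\}$.

*Proof.* Compare $\mu_v$ with the point mass at $t_v$ and use (9):

$$-2s\le\Psi_v(\mu_v)\le\eta\ln|R|-\mathbf E_{t\sim\mu_v}c(v,t).$$

Since $\eta\ln|R|\le\alpha s$, this proves (i).

The first-order term of $\Psi_v$ vanishes at $\mu_v$. So for every distribution $\nu$,

$$\Psi_v(\mu_v)-\Psi_v(\nu)=\int(\bar\nu-\bar\mu_v)^2+\eta\,\mathrm{KL}(\nu\,\|\,\mu_v).$$

Take $\nu=\mu_{v'}$ and add the same identity with $v$ and $v'$ exchanged. Let $a=\sum_t|\mu_v(t)-\mu_{v'}(t)|$. By Pinsker's inequality each divergence is at least $a^2/2$, so

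$$2\int(\bar\mu_v-\bar\mu_{v'})^2+\eta a^2\le2\sum_t\big(\mu_v(t)-\mu_{v'}(t)\big)\big(c(v',t)-c(v,t)\big)\le2\epsilon a.$$

Thus $a/2\le\epsilon/\eta$, which gives (ii). The integral is at most $\epsilon a-\eta a^2/2\le\epsilon^2/(2\eta)$. It is also at most $2\epsilon$, because $a\le2$. This gives (iii). □

**3.2.2. One scale.** The mean of $\pi_k$ under $\mu_v$ is an integral of $\bar\mu_v(k,\cdot)$. We modify this integral in two ways. We push the integrand toward 0 and 1, which controls the sum over scenarios. We also restrict it to a window around $\pi_k(v)$, which controls each scenario separately.

Let $\phi(x)=3x^2-2x^3$. On $[0,1]$ we have $0\le\phi'\le3/2$, $\phi(x)\le2x$, and $1-\phi(x)=\phi(1-x)$. Since $\phi'(x)=6x(1-x)$ and $|\phi''|\le6$, we also have

$$|\phi(x')-\phi(x)|\le3\sqrt{x(1-x)}\,|x'-x|+3(x'-x)^2.\tag{10}$$

For $v\in V_s$ and $y\in\mathbb R$, define

$$J_k(y,v)=y-3\omega_ks+\int_{y-3\omega_ks}^{y+3\omega_ks}\phi\big(\bar\mu_v(k,\theta)\big)\,d\theta,\qquad F^s_k(v)=J_k(\pi_k(v),v).$$

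**Lemma 3.3.** *For $v,v'\in V_s$:*

(i) $|F^s_k(v)-\pi_k(v)|\le3\omega_ks$ *for every* $k$;

(ii) $\|F^s(v)-\pi(t_v)\|\le8\alpha s$;

(iii) *if $\epsilon=c(v,v')\le s$, then* $\|F^s(v)-F^s(v')\|\le18\alpha\epsilon$.

*Proof.* Part (i) holds because the integrand lies in $[0,1]$.

Let $M_k=\mathbf E_{t\sim\mu_v}|\pi_k(t)-\pi_k(t_v)|$. By (8) and Lemma 3.2(i), $\sum_kM_k\le4\alpha s$. By (7), $|\pi_k(v)-\pi_k(t_v)|\le\omega_ks$, so $\pi_k(t_v)$ lies in the window. If the integrand were the indicator of $\theta<\pi_k(t_v)$, then $F^s_k(v)$ would equal $\pi_k(t_v)$. The bounds $\phi(x)\le2x$ and $1-\phi(x)\le2(1-x)$ therefore give

$$|F^s_k(v)-\pi_k(t_v)|\le2M_k.$$

This difference is also at most $4\omega_ks$, by (i). Part (ii) follows.

For (iii), first pass from $J_k(\pi_k(v'),v')$ to $J_k(\pi_k(v'),v)$. By Lemma 3.2(ii), coordinate $k$ changes by at most $6\omega_ks\cdot\frac32\cdot\alpha\epsilon/s=9\alpha\omega_k\epsilon$. By (10), the Cauchy–Schwarz inequality, and Lemma 3.2, the absolute changes sum to at most

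$$3\sqrt{3\alpha s}\,\sqrt{\frac{\alpha\epsilon^2}{2s}}+6\epsilon\le10\alpha\epsilon.$$

Next move $y$ from $\pi_k(v')$ to $\pi_k(v)$, a distance of at most $\omega_k\epsilon$. Throughout the move, $|y-\pi_k(t_v)|\le2\omega_ks$. For almost every $y$,

$$\frac{\partial J_k(y,v)}{\partial y}=1-\phi\big(\bar\mu_v(k,y-3\omega_ks)\big)+\phi\big(\bar\mu_v(k,y+3\omega_ks)\big).$$

This derivative lies in $[0,1]$. It is also at most

$$2\,\mu_v\{t:|\pi_k(t)-\pi_k(t_v)|\ge\omega_ks\}\le\frac{2M_k}{\omega_ks}.$$

So coordinate $k$ changes by at most $\min\{\omega_k\epsilon,\,2M_k\epsilon/s\}$, and the second change has norm at most $8\alpha\epsilon$. □

**3.2.3. All scales.** Each vertex now uses a scale comparable to its distance from the hubs.

**Lemma 3.4.** *There is a map $\tilde\pi:V\to\mathbb R^m$ such that, for all $v,v'$ and $k$,*

$$\|\tilde\pi(v)-\tilde\pi(v')\|\le88\alpha\,c(v,v'),\qquad|\tilde\pi_k(v)-\pi_k(v)|\le6\omega_k\rho(v).$$

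*Proof.* Choose $\zeta$ uniformly from $[0,1)$. For $v\notin R$, let $s(v)$ be the least number of the form $2^{j+\zeta}$, $j\in\mathbb Z$, that is at least $\rho(v)$. Put $F(v)=F^{s(v)}(v)$. For $v\in R$, put $F(v)=\pi(v)$. Let $\tilde\pi=\mathbf EF$. Since $s(v)<2\rho(v)$, the second claim follows from Lemma 3.3(i).

For the first claim, let $\rho=\rho(v)\ge\rho(v')$ and $\epsilon=c(v,v')$. We have $\|\pi(t_v)-\pi(t_{v'})\|\le2\rho+\epsilon$. Hence Lemma 3.3(ii) gives, for every $\zeta$,

$$\|F(v)-F(v')\|\le34\alpha\rho+\epsilon.$$

This suffices if $\rho\le2\epsilon$. Otherwise the bound is at most $35\alpha\rho$, and

$$\Pr[s(v)\ne s(v')]\le-\log_2(1-\epsilon/\rho)\le2\epsilon/\rho.$$

When the two scales agree, Lemma 3.3(iii) applies. The expected norm is thus at most $18\alpha\epsilon+70\alpha\epsilon$. □

**Proposition 3.1.** $\ \mathrm{LP}(R)\le(88\alpha+480)\,\mathrm{OPT}$.

*Proof.* Let $\pi$ be an optimal dual solution for $\mathrm{LP}(R)$. Then $\tilde\pi(r)=0$, and $\tilde\pi/(88\alpha)$ is dual feasible for $\mathrm{LP}(V)$. Therefore

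$$\mathrm{LP}(R)=\sum_{k,t}d_k(t)\pi_k(t)\le88\alpha\,\mathrm{LP}(V)+6\sum_tD(t)\rho(t).$$

Now apply Lemma 3.1. □

**3.3. LP rounding algorithm.** We compute an optimal solution $(x^0,\dots,x^m)$ of $\mathrm{LP}(R)$. Rounding $x^0$ up directly may be expensive, since its support can be very long. We first move the capacity onto a short graph and round up there. Once the first stage is integral, the recourse can be rounded using the integrality of flows.

**3.3.1. The first-stage network.** We need a consequence of the theorem of Batson et al. [5]. Every weighted graph on $N$ vertices has a reweighted subgraph with $O(N)$ edges in which each cut has between one and four times its original weight. Such a subgraph can be found in deterministic polynomial time. Summing over singleton cuts shows that the total weight grows by a factor of at most four.

**Lemma 3.5.** *Given $x\ge0$ on the pairs of $R$, one can find in polynomial time an integer vector $z\ge0$ on these pairs such that $z(\delta(S))\ge x(\delta(S))$ for all $S$, and $c(z)=O(c(x)+\mathrm{MST}(R))$.*

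*Proof.* Assume $|R|\ge2$. Let $\ell_0$ be the least distance between hubs, and let $\ell_j=5^j\ell_0$. We build graphs $H_0\subseteq H_1\subseteq\cdots$ on $R$, starting from a minimum spanning tree $H_0$. Write $\mathrm{dist}_j$ for distance in $H_j$.

*Round $j$.* Put $\ell=\ell_j$. This round handles the pairs $st$ with $\ell/5<c(s,t)\le\ell$. If $\mathrm{dist}_j(s,t)\le20\ell$, move the capacity $x_{st}$ onto a shortest path of $H_j$. Otherwise call the pair *stretched*.

Let $P_j$ be a maximal set of ends of stretched pairs whose mutual distances in $H_j$ exceed $20\ell$. Each end $s$ of a stretched pair has a vertex $p(s)\in P_j$ with $\mathrm{dist}_j(s,p(s))\le20\ell$. Move the capacity of a stretched pair $st$ onto a walk with three parts: a shortest path of $H_j$ from $s$ to $p(s)$, a direct *link* from $p(s)$ to $p(t)$, and a shortest path of $H_j$ from $p(t)$ to $t$. The link is omitted if $p(s)=p(t)$.

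Every link has length at most $41\ell$. Replace the weighted graph of links by a sparsifier with $O(|P_j|)$ edges. Form $H_{j+1}$ by adding these edges to $H_j$, together with one stretched pair $pq_p$ for each $p\in P_j$.

There are polynomially many rounds, and no step decreases a cut. The final capacities $x'$ satisfy $c(x')=O(c(x))$. They are supported on a graph of length $\mathrm{MST}(R)+O(\sum_j\ell_j|P_j|)$. So $z=\lceil x'\rceil$ proves the lemma, provided that

$$\sum_j\ell_j|P_j|\le3\,\mathrm{MST}(R).\tag{11}$$

*Proof of (11).* View each edge of $H_j$ as a line segment. Consider the finite trees $B$ contained in this space such that every hub is within $\mathrm{dist}_j$-distance $\ell_j$ of $B$. A tree may end inside an edge, or be a single point. Let $\Phi_j$ be the infimum of their lengths. Then $\Phi_0\le\mathrm{MST}(R)$, so it is enough to show

$$\Phi_{j+1}\le\Phi_j-\ell_j|P_j|/3.$$

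This is clear if $P_j$ is empty. Otherwise take any such tree $B$. We shorten it in two steps.

*Pruning.* Root $B$ at an arbitrary point. Let $B'$ consist of the root and all points that have a descendant at tree distance at least $\ell$. Every hub $v$ has an *anchor* $a(v)\in B'$ within distance $2\ell$. Let $f$ be the number of nonroot leaves of $B'$. A path of length $\ell$ was removed below each of them, so pruning saves at least $f\ell$. The tree $B'$ is not a single point, because a stretched pair exists. It has at most $2f$ points whose degree is not two.

*Exchanging.* For $p\in P_j$, let $N_p$ be the closed ball of radius $6\ell$ around $a(p)$ in the tree metric of $B'$. Anchors of distinct members of $P_j$ are more than $16\ell$ apart, and so are $a(p)$ and $a(q_p)$. Hence these balls are disjoint, and $a(q_p)\notin N_p$. At least $|P_j|-2f$ of them contain only points of degree two. Each such ball is an arc of length $12\ell$ centered at $a(p)$.

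Among the corresponding vertices, draw an arrow from $p$ to $p'$ if $a(q_p)\in N_{p'}$. A loopless digraph with out-degrees at most one is 3-colorable. So there is a set $P'$ of at least $(|P_j|-2f)/3$ of these vertices with no arrows between them.

Process the vertices $p\in P'$ one at a time. By the choice of $P'$, the current tree still contains $a(q_p)$, and $N_p$ is still an unbranched arc of it. The tree path from $a(p)$ to $a(q_p)$ runs through one half of $N_p$. Delete the interior of this half, which has length $6\ell$. Reconnect the tree by a new abstract segment from $a(p)$ to $a(q_p)$. This segment represents a walk in $H_{j+1}$ through the edge $pq_p$, of length at most $2\ell+\ell+2\ell$. Each exchange thus saves at least $\ell$.

At the end, every point of $B'$ is within $3\ell$ of a surviving point. So every hub is within $5\ell=\ell_{j+1}$ of one. The image of the final tree in $H_{j+1}$ is connected and no longer than the tree itself. It contains a tree through one such surviving point for each hub. The total saving is at least $f\ell+(|P_j|-2f)\ell/3\ge\ell|P_j|/3$. □

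Apply Lemma 3.5 to $x^0$ to obtain $z$. In the first stage we buy $2z_e$ cables on each edge $e$, and one more cable on each edge of $T_0$.

**3.3.2. Recourse cables for scenarios.** The Steiner solution of §3.1 absorbs the errors made in rounding the second stage.

**Lemma 3.6.** *For each $k$, one can find in polynomial time an integer vector $z^k$ that completes this first stage to a feasible solution and has $c(z^k)\le c(x^k)/u_k+c(E_k)$.*

*Proof.* Since $z$ dominates $x^0$ on every cut, some flow routes $d_k$ within the capacities $z+x^k$. Write it as $f'+f''$, where $f'$ respects $z$ and $f''$ respects $x^k$. Let $g$ route $d_k$ along a tree contained in $T_0\cup E_k$, ignoring capacities.

Place $f'$, $f''$, and the reverse of $g$ on separate copies of the edges. Together they form a circulation. Circulation polytopes with integer bounds are integral. We can therefore round every value down or up to a multiple of $u_k$, keeping a circulation, without increasing the length-weighted sum of the values of $f''$. Call the rounded parts $\hat f',\hat f'',\hat g$. Then

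$$\hat f'+\hat f''+(g-\hat g)$$

routes $d_k$.

The first term vanishes where $z_e=0$, and elsewhere it is at most $z_e+u_k\le2z_e$. The second term fills whole recourse cables, of total length at most $c(x^k)/u_k$. The third term is at most $u_k\le1$ in absolute value and is supported on $T_0\cup E_k$. It fits on the extra cables of $T_0$ and one extra recourse cable on each edge of $E_k$. □

**3.3.3. The final solution.**

**Theorem 3.1.** *The stochastic cable problem with $u_k\le u_0$ for all $k$ has a deterministic polynomial-time $O(\sqrt{\log h})$-approximation algorithm, where $h\le n$ is the number of terminals.*

*Proof.* By Lemmas 3.5 and 3.6, the solution costs at most

$$2c(z)+c(T_0)+\sum_k\omega_kc(x^k)+\sum_kw_kc(E_k)=O\big(\mathrm{LP}(R)+\mathrm{OPT}\big).\tag{12}$$

Here we used $\mathrm{MST}(R)\le2c(T_0)$ and Lemma 3.1. Proposition 3.1 completes the proof. □

**Corollary 3.1.** *The same algorithm has a constant ratio if the input graph excludes a fixed minor, or if its metric has bounded doubling dimension.*

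*Proof.* In these metrics, every 1-Lipschitz map from a subset into a normed space has an $O(1)$-Lipschitz extension (Lee and Naor [18]). Extend $\pi|_R$ in the norm $\|\cdot\|$. Comparing both maps with their common value at $t_v$ gives $|\tilde\pi_k(v)-\pi_k(v)|=O(\omega_k\rho(v))$. The proof of Proposition 3.1 now gives $\mathrm{LP}(R)=O(\mathrm{OPT})$, and (12) applies. □

## 4. Hardness of approximation.

**4.1. Preliminaries.** Feige [9] gives a polynomial-time reduction from 3SAT to formulas in which every clause has three distinct variables and every variable occurs five times. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates a fixed positive fraction of the clauses.

From such a formula, form a vertex set $U$ with three copies of each clause and five copies of each variable. Join all copies of a clause to all copies of its variables. The resulting graph is 15-regular. We use an alphabet $\Sigma$ of seven labels. At a clause they are its satisfying assignments. At a variable they are the two truth values and five dummies. Two labels on an edge are *consistent* if they give the variable the same truth value.

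Consider the game in which two provers receive the two ends of a uniformly random directed edge and must answer with consistent labels. For unsatisfiable formulas its value is bounded away from 1. By Raz's theorem [23], there is an absolute constant $\beta\in(0,1/10]$ such that its $j$-fold parallel repetition then has value at most $e^{-2\beta j}$, for all $j$.

For an integer $q$, a *question* is an element of $U^q$, and a *state* is an element of $U^q\times\Sigma^q$. A *move* on a question replaces the entry in one position by a neighbor. A move on a state also replaces the label in that position by one consistent with it. Moves are reversible. There are $(15q)^j$ walks of $j$ moves from a question, and at most $(105q)^j$ from a state.

Call a move a *repeat* if its position was moved earlier in the walk. In a uniformly random walk of $j$ moves on questions, each move is a repeat with probability at most $j/q$, whatever the earlier moves were.

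**Lemma 4.1.** *Suppose that the formula is unsatisfiable and $j\le\beta q/11$. For any maps $a_1,a_2:U^q\to\Sigma^q$, the number of walks of $j$ moves from a state of the form $(\mathbf u,a_1(\mathbf u))$ to a state of the form $(\mathbf v,a_2(\mathbf v))$ is at most $|U|^q(15q)^je^{-\beta j}$.*

*Proof.* Take a uniformly random walk on questions from a uniformly random start. Let $X$ be its number of repeats. At least $j-2X$ positions are moved exactly once.

Condition on the sequence of positions and on the trajectories of all other positions. The positions moved exactly once carry independent uniform directed edges, and $a_1,a_2$ define strategies for the repeated game on them. So the prescribed labels at the two ends are consistent in all these positions with probability at most $e^{-2\beta(j-2X)}$.

Given the end labels, there are at most $7^X$ choices of intermediate labels. Since $7e^{4\beta}<11$, the expected number of admissible walks on states over our random walk is at most

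$$e^{-2\beta j}\,\mathbf E\big[11^X\big]\le e^{-2\beta j}(1+11j/q)^j\le e^{-\beta j}.\qquad□$$

**4.2. The instance.** Let $C=\lceil10^4/\beta\rceil$, and let $L$ be an integer larger than a suitable absolute constant. Set

$$\lambda=\lceil\log_2L\rceil,\quad g=C\lambda,\quad\ell=CL^2\lambda^2,\quad q=Cg\ell,\quad\ell_0=96L^2\lambda,\quad\Delta=L^3(105q)^g.$$

For large $L$ we have $q\le L^3$ and $\ln\Delta\le4g\lambda$. Because $\beta C/4\ge2500$, it follows that

$$L^{7\ell}\le e^{\beta g\ell/4},\qquad\Delta^{6\ell_0}\le e^{2304\,gL^2\lambda^2}\le e^{\beta g\ell/4}.\tag{13}$$

*The frame.* Let $A=\mathbb Z_L^{L^2}$. Let $B$ be a separate copy of the set of vectors in $A$ whose coordinates sum to zero. For each $x\in A$ and each coordinate $i$, the *frame edge* $(x,i)$ joins $x$ to the unique vector of $B$ that agrees with $x$ outside $i$. This bipartite multigraph has degrees at most $L^3$. For fixed $i$ and $j\in\mathbb Z_L$, the edges $(x,i)$ with $x_i=j$ have distinct ends in $B$.

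*The label graph.* A *site* is a pair consisting of a frame vertex and a question. A *label vertex* is a pair consisting of a frame vertex and a state. Each site thus contains $7^q$ label vertices.

Define a multigraph $\Lambda^*$ on the label vertices. For each frame edge from $x\in A$ to $y\in B$, and each walk of $g$ moves from a state $\xi$ to a state $\xi'$, it has one edge joining $(x,\xi)$ to $(y,\xi')$. Its degrees are at most $\Delta$. Call two sites adjacent if an edge of $\Lambda^*$ joins them. Each site has at most $L^3(15q)^g\le\Delta$ neighbors.

Keep each edge of $\Lambda^*$ independently with probability $p=L^4/(15q)^g$, and call the result $\Lambda^+$. Obtain $\Lambda$ by deleting every edge that lies on a cycle of $\Lambda^+$ with at most $\ell$ edges. Two parallel edges count as a cycle.

*The network.* The graph $G$ consists of the following.

- The graph $\Lambda$, with edges of length 1.
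- One terminal for each site over $A$, joined to every label vertex of that site by an *access edge* of length $L$.
- The root $r$, joined to every label vertex by a *root edge* of length $L^2$.

Let $n_A=|A||U|^q$ be the number of nonroot terminals. There are $n_A/L$ sites over $B$.

*The scenarios.* There are $L^3$ equally likely scenarios $(i,j)$, one for each coordinate $i$ and value $j\in\mathbb Z_L$. In scenario $(i,j)$, each terminal whose frame vertex has $x_i=j$ has demand 1. All cables have capacity 1. The inflation factor is always $L^2$, so every scenario has weight $1/L$ in (1). Each nonroot terminal is active in $L^2$ scenarios.

If the original formula has size $N$, then

$$q\le\ln n=O(L^2\log^3L\,\log N).\tag{14}$$

Since $\Delta\le n$, the instance can be generated in randomized time polynomial in $n$.

**4.3. Satisfiable formulas.** A satisfying assignment selects one *planted* label vertex in each site. An edge of $\Lambda^*$ is planted if its walk uses the labels of this assignment throughout.

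**Lemma 4.2.** *If the formula is satisfiable, then with probability at least $0.9$ there is a solution of cost at most $70Ln_A$ whose first-stage cables form a tree containing $r$.*

*Proof.* We first show that few edges are lost to short cycles. Fix a label vertex and a length $s$ with $2\le s\le\ell$. A cycle of length $s$ starting at this vertex determines a walk in the frame and a closed walk of $gs$ moves on states. In a closed walk no position is moved exactly once, so at least half of the moves are repeats. The fraction of position sequences with this property is at most $2^{gs}C^{-gs/2}$. The expected number of such cycles in $\Lambda^+$ is therefore at most

$$L^{3s}p^s(105q)^{gs}\,2^{gs}C^{-gs/2}=\Big(L^7\big(14/\sqrt C\big)^g\Big)^s\le L^{-s}.$$

Summing over $s$, the expected number of edges deleted at any one vertex is at most 1.

Now fix a frame edge and put $N_0=|U|^q$. The sampled planted edges over it form a bipartite multigraph with $N_0$ vertices on each side. Each degree is binomial with mean $L^4$, so its expected excess over $L^4$ is at most $L^2$. Remove the edges that are not in $\Lambda$, and then trim all degrees to at most $L^4$. In expectation, at least $(L^4-1-2L^2)N_0$ edges remain. By König's theorem they split into $L^4$ matchings. Choose a largest one. In expectation it misses at most a $3/L^2$ fraction of each side.

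In the first stage, lay one cable from each nonroot terminal to its planted vertex, and one from each planted vertex over $B$ to the root. This costs $2Ln_A$.

In scenario $(i,j)$, an active terminal over $x$ buys one recourse cable at its planted vertex. It uses the matching edge over the frame edge $(x,i)$ if the vertex is matched, and the root edge otherwise. No two terminals arrive at the same vertex over $B$, so the solution is feasible. The expected recourse cost is at most $(1/L)\cdot L^2n_A\cdot(1+3)=4Ln_A$.

Finally, add to the first stage the recourse edge that each terminal uses for $i=1$. This makes the first stage a tree, at an expected extra cost of at most $4n_A$. The expected total is at most $7Ln_A$, and Markov's inequality finishes the proof. □

**4.4. Special case: Routing on a forest.** Consider any feasible solution. By the integrality of flows, in each scenario it supports one path to $r$ from every active terminal. Each path ends with a root edge, so its length is at least $L^2$. Define its *prefix* to be its shortest initial subpath of length at least $L^2$.

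There are $L^2n_A$ prefixes, with $L^2$ starting at each nonroot terminal. Each has at most $L^2$ edges, and none has $r$ as an interior vertex.

**Lemma 4.3.** *Suppose that some forest in $\Lambda$ contains all the $\Lambda$-edges of at least half of the prefixes. Then the solution costs at least $L^2n_A/16$.*

*Proof.* We construct potentials indexed by the scenarios. For a terminal or label vertex $v$ over the frame vertex $x$, let $\chi_{ij}(v)$ be 1 if $x_i=j$ and 0 otherwise. The vector $\chi(v)$ has $L^2$ ones. It changes by at most 2 in the $\ell_1$ norm across an edge of $\Lambda$.

Add isolated vertices so that the forest spans $\Lambda$, and root each of its trees. Put $F(r)=0$. Put $F(v)=\chi(v)$ at the other terminals and at the roots of the trees. For a label vertex $v$ with parent $v'$, put

$$F(v)=(1-1/L)\,F(v')+\chi(v)/L.$$

For $v\ne r$, the entries of $F(v)$ lie in $[0,1]$ and sum to $L^2$. Induction down each tree gives $\|F(v)-\chi(v)\|_1\le2(L-1)$. Consequently, if $e=vv'$ is a forest edge, an access edge, or a root edge, then

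$$\|F(v)-F(v')\|_1\le2c(e),\qquad\|F(v)-F(v')\|_\infty\le c(e)/L.$$

For these edges define

$$\psi_{ij}(e)=|F_{ij}(v)-F_{ij}(v')|+\frac{c(e)}{L^2}\max\{F_{ij}(v),F_{ij}(v')\}.$$

Then $\sum_{i,j}\psi_{ij}(e)\le4c(e)$ and $\psi_{ij}(e)\le2c(e)/L$.

A prefix of scenario $(i,j)$ that uses only these edges has $\psi_{ij}$-length at least $1/2$. Indeed, $F_{ij}$ equals 1 at its start. Either $F_{ij}$ falls to $1/2$ or less along the prefix, or it stays above $1/2$ for a length of at least $L^2$. Summing over these prefixes and using the capacities,

$$\frac{L^2n_A}{4}\le\sum_{i,j}\sum_e\psi_{ij}(e)\big(z^0_e+z^{ij}_e\big)\le4c(z^0)+\frac2L\sum_{i,j}c(z^{ij}).$$

The right side is at most four times the cost of the solution. □

**4.5. General case.** We now show that, for an unsatisfiable formula, the hypothesis of Lemma 4.3 is likely to hold for all solutions at once. Call a set of label vertices *spread* if it has at most $\Delta^{L^2+2}$ members in each site. Put

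$$s_0=2e^2n_A\,e^{-\beta g\ell/2}.$$

**Lemma 4.4.** *If the formula is unsatisfiable, the following holds with probability at least $0.9$. For every integer $s\ge s_0$ and every spread set $Y$ with $|Y|\le s/q^2$, the graph $\Lambda^+$ does not contain $s$ edge-disjoint paths of $\ell$ edges whose ends all lie within $\ell_0$ steps of $Y$ in $\Lambda^*$.*

*Proof.* Fix $s$ and $Y$. Let $Z$ be the set of vertices within $\ell_0$ steps of $Y$ in $\Lambda^*$. This set does not depend on the sampling. The number of its members in any one site is at most

$$\Delta^{\ell_0+1}\cdot\Delta^{L^2+2}\cdot\Delta^{\ell_0+1}\le\Delta^{3\ell_0}.$$

The three factors count the nearby sites, the members of $Y$ in each, and the vertices reached from each member. So over each frame vertex, $Z$ is covered by the graphs of $\Delta^{3\ell_0}$ maps from $U^q$ to $\Sigma^q$.

A path of $\ell$ edges is determined by a walk in the frame and a walk of $g\ell$ moves on states. Lemma 4.1 applies because $g\ell=q/C$. Together with (13), it bounds the expected number of such paths in $\Lambda^+$ with both ends in $Z$ by

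$$2n_A\,L^{3\ell}\Delta^{6\ell_0}(15q)^{g\ell}e^{-\beta g\ell}p^\ell=2n_A\,L^{7\ell}\Delta^{6\ell_0}e^{-\beta g\ell}\le s_0/e^2.$$

Edge-disjoint paths are sampled independently. Hence $s$ of them exist with probability at most $(s_0/e^2)^s/s!\le e^{-s}$.

It remains to count the sets $Y$. Let $n'\le2\cdot7^qn_A$ be the number of label vertices, and let $y=s/q^2$. If $y\le n'$, there are at most $(en'/y)^y$ choices, and

$$en'/y\le7^qq^2e^{q/2}\le e^{4q}.$$

If $y>n'$, there are at most $2^y$ choices. In both cases the number is at most $e^{s/2}$. The failure probability is thus at most $\sum_{s\ge s_0}e^{-s/2}$. This is below $0.1$, since $s_0\ge|A|$ is large. □

The next proof peels off long unbranched paths, as in Arora et al. [3]. It also uses the nonbacktracking random walk of Alon et al. [1].

**Lemma 4.5.** *Suppose that the conclusion of Lemma 4.4 holds. Then for every feasible solution, some forest in $\Lambda$ contains all the $\Lambda$-edges of at least half of the prefixes.*

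*Proof.* Consecutive label vertices on a prefix lie in the same site or in adjacent sites. A prefix therefore stays within $L^2$ steps of its starting site, and each site is visited by at most $L^2\Delta^{L^2+1}$ prefixes. Let $H$ be the subgraph of $\Lambda$ formed by the edges of the prefixes. It has at most $L^4\Delta^{L^2+1}$ vertices in each site, so its vertex set is spread.

A *thread* is a path of $4L^2$ edges whose interior vertices have degree two in the current graph. Starting from $H$, repeatedly delete a vertex of degree at most one, or the interior of a thread. Call what remains the *core*, and let $M$ be its number of edges. We claim that

$$M\le\frac{n_A}{4\Delta^{L^2+1}}.\tag{15}$$

Suppose not. The core has minimum degree at least two, girth greater than $\ell$, and no thread. We find a set $Y$ and a family of paths that contradict Lemma 4.4.

*The set $Y$.* Because there is no thread, every nonbacktracking walk in the core can be extended by $4L^2$ edges in at least two ways. So from each vertex there are at least $2^{12\lambda}\ge q^4\ge\ell^2q^2$ such walks of length $\ell_0/2=48L^2\lambda$. By the girth bound they end at distinct vertices.

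Let $Y$ be a maximal set of core vertices whose mutual distances in the core exceed $\ell_0$. It is spread, and every core vertex is within $\ell_0$ steps of it. The balls of radius $\ell_0/2$ around its members are disjoint, and the core has at most $M$ vertices. Hence $|Y|\le M/(\ell^2q^2)$.

*The paths.* Take a maximal family of edge-disjoint paths of $\ell$ edges in the core, and let $s$ be its size. Start a nonbacktracking random walk from a uniformly random directed edge. Its transition matrix on directed edges is doubly stochastic, so every step is uniformly distributed.

The first $\ell$ edges of the walk form a path, by the girth bound. By maximality this path contains one of the $s\ell$ edges of the family. A union bound gives $1\le\ell\cdot s\ell/M$. Thus $s\ge M/\ell^2$, and so $|Y|\le s/q^2$.

Finally, (13) gives $8e^2\ell^2\Delta^{L^2+1}\le\Delta^{6\ell_0}\le e^{\beta g\ell/2}$. The failure of (15) therefore implies $s\ge s_0$. This contradicts Lemma 4.4 and proves (15).

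By (15), at most a quarter of the $L^2n_A$ prefixes use a core edge. In each deleted thread, mark one edge uniformly at random. A given prefix contains a marked edge with probability at most $1/4$. Fix a marking for which at most a quarter of the prefixes do.

Remove the core edges and the marked edges from $H$. At least half of the prefixes are unaffected, and it remains to see that no cycle survives. Consider a cycle of $H$ that is not contained in the core. The first peeling step that touches it must delete a thread, because all its vertices have degree at least two at that time. The cycle then contains the whole thread, including its marked edge. □

**Theorem 4.1.** *Consider the stochastic cable problem with unit demands, unit capacities, equally likely scenarios, and one inflation factor. The following hold for polynomial-time algorithms, deterministic or randomized.*

(i) *There is no constant-factor approximation unless* $\mathrm{NP}\subseteq\mathrm{BPP}$.

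(ii) *For each fixed $\varepsilon\in(0,1/2)$, there is no $(\log n)^{1/2-\varepsilon}$-approximation unless* $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$.

(iii) *For some constant $\gamma>0$, there is no algorithm with ratio $\gamma\sqrt{\log n}/(\log\log n)^2$ for all large $n$, unless 3SAT formulas of size $N$ can be decided in randomized time $2^{O(N^{2/3}\log^4N)}$.*

*All three statements remain true if the first-stage cables are required to form a tree containing the root.*

*Proof.* If the formula is satisfiable, Lemma 4.2 gives, with probability at least $0.9$, a solution of cost at most $70Ln_A$ whose first stage is a tree. If it is unsatisfiable, Lemmas 4.3–4.5 show that, with probability at least $0.9$, every solution costs at least $L^2n_A/16$. An algorithm with ratio below $L/1120$ therefore decides satisfiability with bounded error, in time polynomial in $n$. It remains to choose $L$ and apply (14).

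For (i), take $L$ to be a large constant. Then $n$ is polynomial in $N$.

For (ii), take $L=\lceil(\log N)^{1/\varepsilon}\rceil$. Then $\log n=O(L^{2+\varepsilon}\log^3L)$ is polylogarithmic in $N$, and $(\log n)^{1/2-\varepsilon}=o(L)$.

For (iii), take $L=\lceil N^{1/3}\rceil$. Then $\log n=O(L^2\log^4L)$ and $\log\log n\ge\log L$. Hence $\sqrt{\log n}/(\log\log n)^2=O(L)$. □

By the sparsification lemma of Impagliazzo et al. [15], the running time in (iii) would refute the randomized exponential time hypothesis.

## 5. Future work.

A factor of $O((\log\log n)^2)$ separates Theorems 3.1 and 4.1(iii). The algorithm uses the assumption $u_k\le u_0$ only in Lemma 3.6, and we do not know whether its guarantee extends to larger recourse cables, to several cable types, or to more than two stages. The flow paths in Lemma 4.2 use a recourse cable between two first-stage cables. Our lower bound therefore does not cover the variant in which paths must be monotone in the sense of [13], and the approximability of that variant with capacities is left open.
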